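# When Decentralized Approximate Newton Methods Remove Ill-Conditioning: A Sharp Rigidity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Decentralized Approximate Newton (DEAN) methods of Wei, Qu, Wu, Wang, and Lu attach a freely chosen convex function to every link of a network. We ask whether these functions can make the convergence rate independent of the conditioning, and answer this for ridge-regularized regression with $m$ samples per node in dimension $n$. Parallel sums of neighboring Hessians are shown to give nearly optimal link functions. For generic data on a graph $\mathcal G$ with $N$ nodes, the best achievable rate degenerates with the ridge parameter if and only if $1/N<m/n<\rho(\mathcal G)$, where $\rho(\mathcal G)\in(1/2,1]$ is an explicit graph invariant. For $m/n=2/3$, the good networks are exactly those that are generically rigid in the plane. For random data above the threshold, the rate is bounded independently of the ridge parameter, the dimension, and the feature covariance, even if every local data matrix is rank deficient.

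**Index Terms.** Distributed optimization, second-order methods, condition number, graph rigidity, random matrices.

## I. INTRODUCTION

In decentralized estimation and learning, the nodes of a network fit one model to data that are spread among them. A node often holds fewer samples than the model has parameters. Its objective is then strongly convex only through a small regularization term, and its condition number $\kappa$ is large.

First-order methods pay for this. In the worst case, the optimal ones [1], [2] need a number of iterations proportional to $\sqrt\kappa$. Second-order methods aim to do better, and they fall into two groups.

The first group averages Hessians over the network [3], [4]. This gives asymptotic rates free of $\kappa$, at the price of sending Hessian information in every iteration. The second group keeps curvature local. It includes ESOM [5] and Network-GIANT [6], whose global guarantees depend on $\kappa$. It also includes similarity-based methods [7], [8], whose guarantees depend on the ratio of Hessian dissimilarity to strong convexity.

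The DEAN methods [9], which discretize the zero-gradient-sum flow of [10], belong to the second group. Each node applies its inverse Hessian to a consensus term generated by convex functions $g_{\{i,j\}}$ on the links. Ill-conditioning motivates the method, but the rate proved in [9] deteriorates with $\kappa$, and the choice of the $g_{\{i,j\}}$ is left to experiment. This raises a question: *on which networks, and with how much local data, can the link functions remove the condition number?*

In this paper, we answer the question for regression. We first give link functions that neighbors can compute together and that, for least squares, are optimal up to twice the maximum degree. We then find the exact range of sample sizes in which every DEAN method needs on the order of $\kappa$ iterations. Outside this range, our link functions give a rate bounded independently of the ridge parameter. For random features, the same upper threshold governs a rate that is also uniform in the dimension and the covariance. For Gaussian features on well-connected regular graphs, slightly more than $n/2$ samples per node give a rate of the same order as average consensus.

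The analysis turns on whether linear systems that are consistent along each link must be consistent globally. A related question for consensus with rank-deficient link matrices is studied in [11]. The generic rank theorem that we need is due to Brakensiek, Gopi, and Makam [12] and is used in the form given in [13]; see also [14]. It gives no bound on singular values. To obtain such bounds, we combine a covering argument with a flag partition from [15] and a compactness step modeled on [16]. The explicit Gaussian bound rests on [17]. To our knowledge, the threshold has not previously been connected with decentralized optimization, and the resulting rates are new.

Section II sets up the question and Section III constructs the link functions. Section IV states the results, Section V gives examples, and Section VI concludes. The appendix contains the proofs.

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^TPx$ for $P\succeq0$. The pseudoinverse of $P$ is $P^\dagger$, and $\mathbf 1$ is the all-one vector. Node vectors are stacked as $\mathbf x=[x_1;\dots;x_N]$, and node matrices as $P=\operatorname{diag}(P_1,\dots,P_N)$. The consensus subspace is $S=\{\mathbf x:x_1=\dots=x_N\}$.

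## II. PROBLEM FORMULATION

### A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge3$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and the extreme degrees are $d_{\min}$ and $\Delta$. Let $L_{\mathcal G}$ be the Laplacian, $\lambda_2(L_{\mathcal G})$ its smallest positive eigenvalue, and $D=\operatorname{diag}(d_i)$. Let $\nu$ be the smallest positive eigenvalue of $D^{-1/2}L_{\mathcal G}D^{-1/2}$. Link matrices $A_{\{i,j\}}\succeq0$ define a symmetric matrix $\mathcal L_A$ by
$$\mathbf x^T\mathcal L_A\mathbf x=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2_{A_{\{i,j\}}}.$$

The *parallel sum* [18] of $P_i,P_j\succ0$ is $P_i:P_j=(P_i^{-1}+P_j^{-1})^{-1}$. It satisfies
$$\|x_i-x_j\|^2_{P_i:P_j}=\min_z\big(\|x_i-z\|_{P_i}^2+\|x_j-z\|_{P_j}^2\big).\tag{1}$$
For $P_1,\dots,P_N\succeq0$, define the positive semidefinite quadratic forms
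$$\operatorname{pair}_P(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}\min_z\big(\|x_i-z\|_{P_i}^2+\|x_j-z\|_{P_j}^2\big),\qquad \operatorname{glob}_P(\mathbf x)=\min_z\sum_{i\in\mathcal V}\|x_i-z\|_{P_i}^2.$$
Both are monotone in $P$ and invariant under adding elements of $S$. Using the global minimizer on every link gives
$$\operatorname{pair}_P\le\Delta\operatorname{glob}_P.\tag{2}$$

### B. Regression on Networked Systems

Node $i$ holds features $u_{i1},\dots,u_{im}\in\mathbb R^n$, which form the rows of $U_i$. The nodes seek the minimizer $x^*$ of $\sum_if_i$, where
$$f_i(x)=\sum_{s=1}^m\ell_{is}(u_{is}^Tx)+\frac\mu2\|x\|^2,\qquad\mu>0.$$
Put $\mathbf x^*=[x^*;\dots;x^*]$, $Q_i=U_i^TU_i$, and $B_i=Q_i+\mu I$. When $m<n$, the local condition numbers are of order $1/\mu$ as $\mu\to0$.

**Assumption 1.** Each $\ell_{is}$ is twice continuously differentiable with $\ell_{is}''>0$, and $\sum_{i,s}\ell_{is}(u_{is}^Tx)$ has a minimizer.

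This covers least squares, $\ell_{is}(t)=\frac12(t-v_{is})^2$. It also covers logistic regression whenever the maximum likelihood estimate exists. The norm of $x^*$ is at most that of any unregularized minimizer. Hence there are $0<a\le1\le b$, independent of $\mu$, such that $H_i=\nabla^2f_i(x^*)$ satisfies
$$aB_i\preceq H_i\preceq bB_i.\tag{3}$$
For least squares, $a=b=1$.

A DEAN method [9] is specified by step-sizes $\alpha_{\{i,j\}}>0$ and twice continuously differentiable link functions $g_{\{i,j\}}$ with positive definite Hessians. It starts at $x_i^0=\arg\min f_i$ and iterates
$$x_i^{k+1}=x_i^k+(\nabla^2f_i(x_i^k))^{-1}\sum_{j\in\mathcal N_i}\alpha_{\{i,j\}}\big(\nabla g_{\{i,j\}}(x_j^k)-\nabla g_{\{i,j\}}(x_i^k)\big).\tag{4}$$

The sum in (4) vanishes on $S$. The Jacobian of (4) at $\mathbf x^*$ is therefore $I-H^{-1}\mathcal L_A$, with $A_{\{i,j\}}=\alpha_{\{i,j\}}\nabla^2g_{\{i,j\}}(x^*)$. It fixes $S$ and is self-adjoint in the $H$ inner product. Let $q$ be its spectral radius on the $H$-orthogonal complement of $S$, and define
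$$\gamma^\star=\sup\,(1-q).$$
The supremum is over all step-sizes and link functions, which may depend on $\mu$ and on the data of the whole network. We ask when $\gamma^\star$ stays bounded away from zero as $\mu\to0$.

## III. PARALLEL-SUM LINK FUNCTIONS

Stability limits how strong a link can be. Suppose $\mathcal L_A\preceq2P$ with $P_i\succ0$. Test this on the vector with blocks $x_i-z$ and $x_j-z$ at two adjacent nodes and zeros elsewhere. Discarding all other links and minimizing over $z$, we obtain from (1) that
$$\mathcal L_A\preceq2P\quad\Longrightarrow\quad A_{\{i,j\}}\preceq2(P_i:P_j)\quad\forall\{i,j\}\in\mathcal E.\tag{5}$$
Since $q\le1$ forces $\mathcal L_A\preceq2H$, every stable design is dominated, link by link, by twice the parallel sum. This suggests taking
$$g_{\{i,j\}}(x)=\tfrac12x^T(B_i:B_j)x.$$

> **Algorithm 1: DEAN with parallel-sum links**
>
> 1. Each node $i$ sends $B_i$ to its neighbors once and sets $x_i^0=\arg\min f_i$.
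> 2. For $k=0,1,\dots$, each node $i$ sends $x_i^k$ to its neighbors and computes
> $$x_i^{k+1}=x_i^k+\alpha(\nabla^2f_i(x_i^k))^{-1}\sum_{j\in\mathcal N_i}(B_i:B_j)(x_j^k-x_i^k).$$

The initial exchange requires no more than the choice $g_{\{i,j\}}=f_i+f_j$ proposed in [9]. Every later message is one vector in $\mathbb R^n$.

**Remark 1.** For least squares, Algorithm 1 is a damped synchronous version of Pairwise Equalizing [19], and also a block Jacobi iteration for the dual problem. Lemma 1 below is in the spirit of the classical near-optimality of diagonal and block-diagonal scaling [20], [21].

## IV. CONVERGENCE ANALYSIS

The analysis is organized around the quantity
$$\gamma=\min_{\mathbf x\notin S}\frac{\operatorname{pair}_B(\mathbf x)}{\operatorname{glob}_B(\mathbf x)},$$
which measures how much of the global disagreement is visible on the links.

**Lemma 1** (Near-optimality of parallel sums). *Under Assumption 1,*
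$$\frac a{b\Delta}\,\gamma\le\gamma^\star\le\frac{2b}a\,\gamma,$$
*and Algorithm 1 with $\alpha=a/\Delta$ has $1-q\ge a\gamma/(b\Delta)$.*

*Proof.* See Appendix A.

Under a stronger condition on the losses, $\gamma$ controls the whole trajectory.

**Assumption 2.** There are $0<a\le1\le b$ and $L\ge0$ such that each $\ell_{is}''$ is $L$-Lipschitz and takes values in $[a,b]$.

Let $V_0=\sum_i(f_i(x^*)-\min f_i)$. This is at most $\sum_{i,s}(\ell_{is}(0)-\min\ell_{is})$, which depends neither on $\mu$ nor on the features.

**Theorem 1** (Linear convergence). *Suppose Assumption 2 holds and $0<\alpha\le a/\Delta$. Then Algorithm 1 converges to some $\tilde{\mathbf x}\in S$, and*
$$\|\mathbf x^k-\tilde{\mathbf x}\|_B\le\frac{b\Delta}{a\gamma}\sqrt{\frac{2V_0}a}\Big(1-\frac{\alpha\gamma}b\Big)^k,\qquad\|\tilde{\mathbf x}-\mathbf x^*\|_B\le\frac{\alpha\Delta LV_0}{a^3}.$$

*Proof.* See Appendix B.

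For least squares, $L=0$ and the limit is exact. Passing to the Euclidean norm multiplies the first bound by at most $\mu^{-1/2}$ and leaves the rate unchanged.

It remains to estimate $\gamma$. Let $\mathcal P$ be a partition of the *links* into $|\mathcal P|\ge2$ nonempty classes, and let $t_i(\mathcal P)$ be the number of classes containing a link at node $i$. Define
$$\rho=\rho(\mathcal G)=\max_{\mathcal P}\frac{|\mathcal P|-1}{\sum_{i\in\mathcal V}(t_i(\mathcal P)-1)}.\tag{6}$$
The incidence graph of nodes and classes is connected, so $\sum_it_i\ge N+|\mathcal P|-1$. Together with the partition into single links, this gives
$$\frac12<\frac{|\mathcal E|-1}{2|\mathcal E|-N}\le\rho\le1.\tag{7}$$

**Theorem 2** (Sharp threshold). *Fix $\mathcal G$, $m$, and $n$. For Lebesgue-almost all features, and all losses satisfying Assumption 1, there are $c,C>0$ such that the following hold for all $\mu\in(0,1]$.*

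1. *If $m\ge\rho n$ or $m\le n/N$, then $\gamma^\star\ge c$.*
2. *If $n/N<m<\rho n$, then $c\mu\le\gamma^\star\le C\mu$.*

*The same statements hold for $\gamma$.*

*Proof.* See Appendix C.

The slow case is felt from DEAN's own initial point, and it persists when the links are redesigned at every step. For least squares, (4) has the form
$$\mathbf x^{k+1}=\mathbf x^k-B^{-1}\mathcal L_{A^k}\mathbf x^k,\qquad x_i^0=\arg\min f_i,\tag{8}$$
where $A^k_{\{i,j\}}$ is the average of $\alpha_{\{i,j\}}\nabla^2g_{\{i,j\}}$ over the segment from $x_i^k$ to $x_j^k$.

**Theorem 3** (Slow convergence below the threshold). *Consider least squares with $n/N<m<\rho n$. For almost all features and labels, there is $c>0$ with the following property. Let $\mu\le c$ and $\eta\in(0,1]$, and let the matrices $A^k_{\{i,j\}}\succeq0$ be chosen in any way subject to $\mathcal L_{A^k}\preceq(2-\eta)B$. Then (8) satisfies*
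$$\|\mathbf x^k-\mathbf x^*\|_B\ge c\,\|\mathbf x^0-\mathbf x^*\|_B\qquad\forall k\le c\eta/\mu.$$

*Proof.* See Appendix D.

With $\eta=1$, this includes Pairwise Equalizing under every schedule.

The constant in Theorem 2(1) depends on the data and could be tiny in high dimension. We next show that, for random features, this does not happen at any fixed distance above the threshold.

**Assumption 3.** The features are $u_{is}=\Sigma^{1/2}w_{is}$ with $\Sigma\succ0$ and independent $w_{is}\in\mathbb R^n$. For some $K\ge1$, each $w=w_{is}$ satisfies $\mathbb E\exp((\xi^Tw)^2/K^2)\le2$ for all unit vectors $\xi$. Its orthogonal projection onto any $r$-dimensional subspace, $1\le r\le n$, has a density bounded by $K^r$.

The $w_{is}$ need not be identically distributed. For example, the nodes may have centered Gaussian features with different covariances, each within a constant factor of $\Sigma$ in the semidefinite order.

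**Theorem 4** (Dimension-free rate above the threshold). *Suppose Assumption 3 holds, and let $\delta>0$. There are $c,C>0$, depending only on $\mathcal G$, $K$, and $\delta$, such that whenever $m\ge(1+\delta)\rho n$, with probability at least $1-Ce^{-m}$,*
$$\gamma\ge c\qquad\text{simultaneously for all }\Sigma\succ0\text{ and all }\mu>0.$$

*Proof.* See Appendix F.

Since $\Sigma$ is arbitrary, both the local and the global problems may be arbitrarily ill-conditioned. By Theorem 2(2), $\rho$ cannot be replaced by a smaller number on any graph.

To make the dependence on the network explicit, let $\Pi_i$ be the orthogonal projector in $\mathbb R^{\mathcal E}$ onto the zero-sum vectors supported on the links at node $i$. Put
$$\Lambda=\sum_{i\in\mathcal V}\Pi_i,\qquad\hat\rho=\max_{i\in\mathcal V}\|\Pi_i\Lambda^\dagger\Pi_i\|.$$
We call $\mathcal G$ *2-arc-transitive* if its automorphism group is transitive on the nodes and the stabilizer of a node is doubly transitive on its neighbors.

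**Lemma 2** (Spectral bound on the threshold). *The kernel of $\Lambda$ is spanned by $\mathbf 1$, and its other eigenvalues lie in $[\nu,2]$. Moreover,*
$$\rho\le\hat\rho\le\frac12+\frac1{2\lambda_2(L_{\mathcal G})}.$$
*If $\mathcal G$ is 2-arc-transitive, then $\rho=\hat\rho=(|\mathcal E|-1)/(2|\mathcal E|-N)$.*

*Proof.* See Appendix E.

**Theorem 5** (Explicit rate). *Let $u_{is}=\Sigma^{1/2}w_{is}$ with independent standard Gaussian $w_{is}$. Suppose $\zeta=1-\sqrt{\hat\rho n/m}>0$ and $m\ge C\Delta\zeta^{-4}\ln^3(mN)$, where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-1/(mN)$,*
$$\gamma\ge\frac{d_{\min}\,\nu\,\zeta^2}{288}\qquad\text{simultaneously for all }\Sigma\succ0\text{ and all }\mu>0.$$

*Proof.* See Appendix G.

For least squares on a regular graph, Algorithm 1 with $\alpha=1/\Delta$ thus has rate at most $1-\zeta^2\nu/288$. Averaging scalars by the lazy random walk has rate $1-\nu/2$.

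### A. Comparison with Existing Methods

The two explicit choices in [9], $g_{\{i,j\}}=\frac12\|x\|^2$ and $g_{\{i,j\}}=f_i+f_j$, do not benefit from the threshold. For generic data with $n/N<m<n$, testing (5) on a vector in $\ker U_i\setminus\ker U_j$ forces $\alpha_{\{i,j\}}=O(\mu)$. Since $\operatorname{glob}_Q\not\equiv0$ in this range, both choices have $1-q=O(\mu)$. Algorithm 1 therefore gains a factor of order $1/\mu$ when $\rho n\le m<n$.

**Table I. Dependence of linear rates on conditioning**

| Method | Hessian information sent | Conditioning factor in iterations per digit |
|---|---|---|
| Optimal first-order and dual methods [1], [2] | none | $\sqrt\kappa$ |
| ESOM [5], Network-GIANT [6] | none | grows with $\kappa$ in the global bounds |
| Similarity-based methods [7], [8] | none | grows with dissimilarity over strong convexity |
| Hessian averaging [3], [4] | every iteration | none, asymptotically |
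| DEAN as in [9, Theorem 3] | none | at least $\kappa$ |
| Best DEAN method, $n/N<m<\rho n$ | unrestricted | order $\kappa$ |
| Algorithm 1 under Theorem 4 | once, to neighbors | none |

Our lower bounds concern iterations of the forms (4) and (8). They do not cover methods with momentum or gradient tracking. For logistic loss, Theorem 2 determines the order of the linearized rate, but Theorem 1 does not apply.

## V. EXAMPLES

The following examples are exact computations.

**A perfectly conditioned sum on which every DEAN method is slow.** Consider least squares on the triangle with $n=2$ and $m=1$. Let the features be unit vectors with $u_1+u_2+u_3=0$, so that $\sum_iB_i$ is a multiple of the identity. Take $x_i=u_i$, and use $z=-2u_l$ on the link opposite to node $l$. This gives $\operatorname{pair}_B(\mathbf x)\le18\mu$, while $\operatorname{glob}_B(\mathbf x)\ge\operatorname{glob}_Q(\mathbf x)=3$. Hence $\gamma^\star\le12\mu$. Geometrically, the three lines $u_i^Tx=1$ meet pairwise but have no common point.

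**Planar rigidity.** Let $3m=2n$, and let $\mathcal V(F)$ be the set of endpoints of a class $F$ of links. Since $\sum_it_i(\mathcal P)=\sum_{F\in\mathcal P}|\mathcal V(F)|$, the condition $m\ge\rho n$ becomes
$$\sum_{F\in\mathcal P}\big(2|\mathcal V(F)|-3\big)\ge2N-3\qquad\text{for every partition }\mathcal P.$$
This is the Lovász–Yemini characterization [22] of generic rigidity in the plane. At this sample size, DEAN can be made independent of $\mu$ exactly when the network is rigid as a generic planar framework of bars and joints.

**Standard networks.** If $\mathcal G$ has a cut node, its links split into two classes that meet only there, so $\rho=1$. The other rows of Table II follow from Lemma 2.

**Table II. Thresholds**

| Network | $\rho(\mathcal G)$ |
|---|---|
| Tree, or any graph with a cut node | $1$ |
| Cycle | $1-1/N$ |
| Petersen graph | $7/10$ |
| Hypercube of dimension $d\ge2$, or $K_{d,d}$ | $(dN-2)/(2(d-1)N)$ |
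| Complete graph | $1/2+1/(2N)$ |

## VI. CONCLUSION

We have determined when the link functions of DEAN can remove ill-conditioning in regression with generic data. They fail exactly for $1/N<m/n<\rho(\mathcal G)$, and parallel sums succeed in every other case. Above the threshold, random features give a rate that is uniform in the regularization, the dimension, and the covariance. Remaining problems include an explicit dependence on the network for $\rho<m/n\le\hat\rho$ and a global analysis for logistic loss.

## APPENDIX

### A. Proof of Lemma 1

On the $H$-orthogonal complement of $S$, we have $\|\mathbf x\|_H^2=\operatorname{glob}_H(\mathbf x)$. The extreme eigenvalues $\lambda_-\le\lambda_+$ of $H^{-1}\mathcal L_A$ on that space are therefore the extreme values of $\mathbf x^T\mathcal L_A\mathbf x/\operatorname{glob}_H(\mathbf x)$ over $\mathbf x\notin S$. Also, $q=\max\{1-\lambda_-,\lambda_+-1\}$.

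If $q\le1$, then $\mathcal L_A\preceq2H\preceq2bB$, and (5) gives $\mathbf x^T\mathcal L_A\mathbf x\le2b\operatorname{pair}_B(\mathbf x)$. By (3), $\operatorname{glob}_H\ge a\operatorname{glob}_B$. Hence $1-q\le\lambda_-\le2b\gamma/a$.

For Algorithm 1 with $\alpha=a/\Delta$, we have $\mathbf x^T\mathcal L_A\mathbf x=(a/\Delta)\operatorname{pair}_B(\mathbf x)$. Then (2) and (3) give $\lambda_+\le1$ and $\lambda_-\ge a\gamma/(b\Delta)$. ∎

### B. Proof of Theorem 1

We use the change of variables from the proof of [9, Theorem 3], with all estimates made relative to $B$. Let $\mathcal L$ be the matrix of $\operatorname{pair}_B$, and put
$$H^k=\operatorname{diag}(\nabla^2f_i(x_i^k)),\quad T_k=\mathcal L^{1/2}(H^k)^{-1}\mathcal L^{1/2},\quad\mathbf y^k=\mathcal L^{1/2}\mathbf x^k,\quad\mathbf p^k=\mathbf x^{k+1}-\mathbf x^k.$$
Then $\mathbf y^k\in S^\perp$ and $\mathbf y^{k+1}=(I-\alpha T_k)\mathbf y^k$.

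The nonzero eigenvalues of $B^{-1}\mathcal L$ lie in $[\gamma,\Delta]$, and $aB\preceq H^k\preceq bB$. So the eigenvalues of $T_k$ on $S^\perp$ lie in $[\gamma/b,\Delta/a]$. In particular, $\alpha T_k\preceq I$, which gives
$$\|\mathbf y^{k+1}\|\le(1-\alpha\gamma/b)\|\mathbf y^k\|,\qquad\|\mathbf y^k\|^2-\|\mathbf y^{k+1}\|^2\ge\alpha\|\mathbf y^k\|_{T_k}^2.\tag{9}$$
Furthermore, by (2) and strong convexity,
$$a\|\mathbf p^k\|_B^2\le\|\mathbf p^k\|_{H^k}^2=\alpha^2\|\mathbf y^k\|_{T_k}^2,\qquad\|\mathbf y^0\|^2\le\Delta\|\mathbf x^0-\mathbf x^*\|_B^2\le\frac{2\Delta V_0}a.\tag{10}$$
Hence $\|\mathbf p^k\|_B\le(\alpha\Delta/a)\sqrt{2V_0/a}\,(1-\alpha\gamma/b)^k$. Summing the tail proves convergence and the first bound. The limit $\tilde{\mathbf x}=[\tilde x;\dots;\tilde x]$ lies in $S$ because $\mathbf y^k\to0$.

For the second bound, (9) and (10) give $\sum_k\|\mathbf p^k\|_B^2\le2\alpha\Delta V_0/a^2$. Taylor's formula yields
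$$\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)=\nabla^2f_i(x_i^k)p_i^k+\sum_sr_{is}^ku_{is},\qquad|r_{is}^k|\le\tfrac L2(u_{is}^Tp_i^k)^2.$$
The terms $\nabla^2f_i(x_i^k)p_i^k$ sum to zero over $i$, and $\nabla f_i(x_i^0)=0$. With $\bar B=\sum_iB_i$, we have $\|u_{is}\|_{\bar B^{-1}}\le1$. Therefore
$$a\|\tilde x-x^*\|_{\bar B}\le\Big\|\sum_i\nabla f_i(\tilde x)\Big\|_{\bar B^{-1}}\le\frac L2\sum_k\|\mathbf p^k\|_B^2\le\frac{\alpha\Delta LV_0}{a^2}.$$
Finally, $\|\tilde x-x^*\|_{\bar B}=\|\tilde{\mathbf x}-\mathbf x^*\|_B$. ∎

### C. Proof of Theorem 2

By Lemma 1, it suffices to treat $\gamma$. Constants in this proof depend on the data but not on $\mu$.

*Step 1: reduction to consistency.* Let $G(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2$. We claim that
$$\operatorname{pair}_Q+\tfrac\mu2G\le\operatorname{pair}_B\le\operatorname{pair}_Q+C\mu G,\qquad\operatorname{glob}_Q\le\operatorname{glob}_B\le\operatorname{glob}_Q+C\mu G.\tag{11}$$
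The lower bounds follow by minimizing the data and ridge terms separately. For the upper bounds, insert the following minimizers of the link and global problems for $Q$:
$$z=x_i+(Q_i+Q_j)^\dagger Q_j(x_j-x_i),\qquad z=x_1+\Big(\sum_iQ_i\Big)^\dagger\sum_iQ_i(x_i-x_1).$$
By connectivity, each is within $O(\sqrt{G(\mathbf x)})$ of every block of $\mathbf x$.

Consider the property
$$\operatorname{pair}_Q(\mathbf x)=0\ \Longrightarrow\ \operatorname{glob}_Q(\mathbf x)=0.\tag{12}$$
If (12) holds, then $\operatorname{glob}_Q\le C\operatorname{pair}_Q$, since both are positive semidefinite quadratic forms. Then (11) gives $\gamma\ge c$. If (12) fails at a vector $\boldsymbol\phi$, evaluating (11) there gives $\gamma\le C\mu$. In either case, $\operatorname{glob}_B\le CG$ for $\mu\le1$, so $\gamma\ge c\mu$.

It remains to decide (12) for generic features. Note that $\operatorname{pair}_Q(\mathbf x)=0$ if and only if there are $z_e\in\mathbb R^n$, $e\in\mathcal E$, with $U_iz_e=U_ix_i$ whenever $i\in e$. Such vectors satisfy
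$$U_iz_e=U_iz_{e'}\qquad\text{for all nodes }i\text{ and links }e,e'\ni i.\tag{13}$$

*Step 2: the case $m\ge\rho n$.* We use the following result.

**Fact 1** ([12]; [13, Theorem 2.11]). *Consider a hypergraph with at least two vertices and nonempty, possibly repeated, hyperedges $h_1,\dots,h_M$. Suppose every partition $\mathcal P$ of its vertices satisfies $\sum_l(|\mathcal P(h_l)|-1)\ge n(|\mathcal P|-1)$, where $|\mathcal P(h_l)|$ counts the classes meeting $h_l$. Let $u_l=(1,X_l,\dots,X_l^{n-1})^T$. Then, over $\mathbb F(X_1,\dots,X_M)$ for any finite field $\mathbb F$, the system $u_l^T(z_e-z_{e'})=0$ for $e,e'\in h_l$, with $z$ fixed to zero at one vertex, has full column rank.*

Take $\mathcal E$ as the vertex set. For each node $i$, take $m$ copies of the set of links at $i$ as hyperedges. By (6), the hypothesis is exactly $m\ge\rho n$.

The maximal minors of (13), with one $z_e$ fixed to zero, are integer polynomials in the features. By Fact 1, one of them has a nonzero specialization modulo a prime, so it is a nonzero polynomial. For almost all features, every solution of (13) is therefore constant in $e$. This implies (12).

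*Step 3: the case $m\le n/2$.* Generically, each $[U_i;U_j]$ has full row rank, so $\operatorname{pair}_Q\equiv0$. The vector $[U_1x_1;\dots;U_Nx_N]$ ranges over all of $\mathbb R^{Nm}$. Thus $\operatorname{glob}_Q\equiv0$ exactly when $[U_1;\dots;U_N]$ has full row rank. Generically, this means $Nm\le n$.

*Step 4: the case $n/2<m<\rho n$.* Take a partition attaining (6). Seek a solution of (13) that is constant on each class and zero on the first. There are $n(|\mathcal P|-1)$ unknowns and only $m\sum_i(t_i-1)<n(|\mathcal P|-1)$ equations. Hence a nonconstant solution exists.

Put $\phi_i=z_e$ for some $e\ni i$. Then $\operatorname{pair}_Q(\boldsymbol\phi)=0$. If $\operatorname{glob}_Q(\boldsymbol\phi)=0$ with minimizer $z$, then $U_i(z_e-z)=U_j(z_e-z)=0$ for every $e=\{i,j\}$. Generically, $[U_i;U_j]$ has full column rank, so all $z_e$ equal $z$. This is a contradiction, and (12) fails. ∎

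### D. Proof of Theorem 3

By Appendix C, there is $\boldsymbol\phi$, independent of $\mu$ and the labels, with $\operatorname{pair}_Q(\boldsymbol\phi)=0<\operatorname{glob}_Q(\boldsymbol\phi)$. After adding an element of $S$, we may assume $\sum_iQ_i\phi_i=0$.

Let $\mathbf e^k=\mathbf x^k-\mathbf x^*$, and let $v_i$ be the label vector of node $i$. Since $B_ix_i^0=U_i^Tv_i$,
$$\boldsymbol\phi^TB\mathbf e^0=\tau-\mu\sum_i\phi_i^Tx^*,\qquad\tau=\sum_iv_i^TU_i\phi_i.$$
Not all $U_i\phi_i$ vanish, so $\tau\ne0$ for labels outside a hyperplane. The quantities $\|x^*\|$, $\|\boldsymbol\phi\|_B$, and $\|\mathbf e^0\|_B^2=2V_0$ are bounded for $\mu\le1$.

Write $\mathcal L_k=\mathcal L_{A^k}$. The hypothesis gives $\mathcal L_kB^{-1}\mathcal L_k\preceq(2-\eta)\mathcal L_k$, so
$$\|\mathbf e^{k+1}\|_B^2\le\|\mathbf e^k\|_B^2-\eta\|\mathbf e^k\|_{\mathcal L_k}^2.$$
By (5) and (11), $\|\boldsymbol\phi\|_{\mathcal L_k}^2\le2\operatorname{pair}_B(\boldsymbol\phi)\le C\mu$. The Cauchy–Schwarz inequality now yields
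$$|\boldsymbol\phi^TB(\mathbf e^k-\mathbf e^0)|\le\sum_{l<k}\|\boldsymbol\phi\|_{\mathcal L_l}\|\mathbf e^l\|_{\mathcal L_l}\le\sqrt{Ck\mu/\eta}\,\|\mathbf e^0\|_B.$$
If $\mu$ and $k\mu/\eta$ are small enough, then $\|\boldsymbol\phi\|_B\|\mathbf e^k\|_B\ge|\boldsymbol\phi^TB\mathbf e^k|\ge|\tau|/2$. The claim follows because $\|\boldsymbol\phi\|_B$ and $\|\mathbf e^0\|_B$ are bounded. ∎

### E. Proof of Lemma 2

Let $M\in\{0,1\}^{\mathcal V\times\mathcal E}$ be the unsigned incidence matrix. Then
$$\Lambda=2I-M^TD^{-1}M,\qquad MM^T=2D-L_{\mathcal G}.$$
So $\Lambda$ and $D^{-1/2}L_{\mathcal G}D^{-1/2}$ have the same eigenvalues other than $2$, with multiplicities. Since $\Lambda\mathbf 1=0$, the first claim follows.

Let $\mathcal H=\mathbf 1^\perp\subset\mathbb R^{\mathcal E}$. For $\xi\in\mathcal H$, we have $M\xi\perp\mathbf 1$, and substitution shows that $\Lambda(\xi+M^TL_{\mathcal G}^\dagger M\xi)=2\xi$. Hence
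$$\xi^T\Lambda^\dagger\xi=\tfrac12\|\xi\|^2+\tfrac12(M\xi)^TL_{\mathcal G}^\dagger M\xi.$$
If $\xi\in\operatorname{range}\Pi_i$, then $M\xi$ has entry $\xi_{\{i,j\}}$ at each $j\in\mathcal N_i$ and is zero elsewhere. Thus $\|M\xi\|=\|\xi\|$, which gives the upper bound on $\hat\rho$.

Define $C_i=\Pi_i(\Lambda^\dagger)^{1/2}$ as a map from $\mathcal H$ to $\operatorname{range}\Pi_i$. Then
$$\sum_iC_i^TC_i=I_{\mathcal H},\qquad\|C_i\|^2\le\hat\rho\le1.\tag{14}$$
Given a partition $\mathcal P$, let $P$ be the orthogonal projector onto the image under $\Lambda^{1/2}$ of the vectors that are constant on its classes. Then $\operatorname{rank}P=|\mathcal P|-1$ and $\operatorname{rank}(C_iP)=t_i-1$. Therefore
$$|\mathcal P|-1=\sum_i\|C_iP\|_F^2\le\hat\rho\sum_i(t_i-1),$$
which proves $\rho\le\hat\rho$.

If $\mathcal G$ is 2-arc-transitive, the block of $\Pi_i\Lambda^\dagger\Pi_i$ on the links at $i$ has equal diagonal entries, equal off-diagonal entries, and zero row sums. By transitivity on the nodes, $\Pi_i\Lambda^\dagger\Pi_i=\hat\rho\,\Pi_i$ for all $i$. Summing traces gives $|\mathcal E|-1=\hat\rho(2|\mathcal E|-N)$, and (7) completes the proof. ∎

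### F. Proof of Theorem 4

Let $W_i$ be the $m\times n$ matrix with rows $w_{is}^T/\sqrt m$. Our first lemma removes $\Sigma$ and $\mu$ from the problem.

**Lemma 3.** *Let $0<\beta\le1\le\omega$. Suppose $\|W_i\|^2\le\omega$ for all $i$ and*
$$\sum_i\Pi_i\otimes W_i^TW_i\succeq\beta\,\Lambda\otimes I.\tag{15}$$
*Then $\gamma\ge d_{\min}\beta\nu/(8\omega)$ for all $\Sigma\succ0$ and $\mu>0$.*

*Proof.* Put $R=m\Sigma+\mu I$. Since $B_i=m\Sigma^{1/2}W_i^TW_i\Sigma^{1/2}+\mu I$, we have
$$B_i\preceq\omega R,\qquad\sum_i\Pi_i\otimes B_i\succeq\beta\,\Lambda\otimes R.$$
Given $\mathbf x$, let $\mathbf z=(z_e)$ collect the minimizers in $\operatorname{pair}_B(\mathbf x)$, and let $\bar z$ be their mean. Replacing each $x_i$ by the mean of the $z_e$ at node $i$ can only decrease the following sum, so
$$\operatorname{pair}_B(\mathbf x)=\sum_i\sum_{e\ni i}\|z_e-x_i\|_{B_i}^2\ge\mathbf z^T\Big(\sum_i\Pi_i\otimes B_i\Big)\mathbf z\ge\beta\nu\sum_e\|z_e-\bar z\|_R^2.$$
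Using $\nu\le2$, we conclude that
$$d_{\min}\operatorname{glob}_B(\mathbf x)\le\sum_i\sum_{e\ni i}\|x_i-\bar z\|_{B_i}^2\le2\operatorname{pair}_B(\mathbf x)+4\omega\sum_e\|z_e-\bar z\|_R^2\le\frac{8\omega}{\beta\nu}\operatorname{pair}_B(\mathbf x).\qquad∎$$

The second lemma converts (6) into an inequality for singular values $\sigma_s(\cdot)$. Put $p=|\mathcal E|-1$ and
$$\operatorname{vol}_\varepsilon(Z)=\prod_s\max\{1,\sigma_s(Z)/\varepsilon\}.$$

**Lemma 4.** *There is $c_1>0$, depending only on $\mathcal G$, such that for all $n$, all $\varepsilon>0$, and all $Z\in\mathbb R^{n\times\mathcal E}$ with $Z\mathbf 1=0$,*
$$\prod_i\operatorname{vol}_\varepsilon(Z\Pi_i)\ge c_1\operatorname{vol}_\varepsilon(Z)^{1/\rho}.$$

*Proof.* Let $P$ be the orthogonal projector onto an $r$-dimensional subspace of $\mathcal H$, with $r\ge1$. Its columns $y_e$ sum to zero, so their affine hull has dimension $r$. The rank of $P\Pi_i$ is the dimension of the affine hull of $\{y_e:e\ni i\}$.

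Following [15], choose affinely independent columns $y_{e_0},\dots,y_{e_r}$. Put $e$ in class $s$ if $s$ is the least index with $y_e\in\operatorname{aff}\{y_{e_0},\dots,y_{e_s}\}$. There are $r+1$ nonempty classes, and columns taken from distinct classes are affinely independent. By (6),
$$\sum_i\operatorname{rank}(P\Pi_i)\ge\sum_i(t_i-1)\ge r/\rho.$$

The $\lceil r/\rho\rceil$-th largest singular value of $\bigoplus_iP\Pi_i$ is thus positive. It is continuous on the compact set of these projectors. Hence it exceeds some $c_0\in(0,1)$ that depends only on $\mathcal G$.

Let $k_\tau(Z)$ count the singular values of $Z$ larger than $\tau>0$, and let $P$ project onto the corresponding right singular vectors. These lie in $\mathcal H$, and $\Pi_iZ^TZ\Pi_i\succeq\tau^2\Pi_iP\Pi_i$. Therefore
$$\sum_ik_{c_0\tau}(Z\Pi_i)\ge k_\tau(Z)/\rho.$$
Since $\ln\operatorname{vol}_\varepsilon(Z)=\int_\varepsilon^\infty k_\tau(Z)\,d\tau/\tau$, integration gives $\prod_i\operatorname{vol}_{c_0\varepsilon}(Z\Pi_i)\ge\operatorname{vol}_\varepsilon(Z)^{1/\rho}$. On matrices of rank at most $p$, we have $\operatorname{vol}_{c_0\varepsilon}\le c_0^{-p}\operatorname{vol}_\varepsilon$. So we may take $c_1=c_0^{Np}$. ∎

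We now verify the hypotheses of Lemma 3. Below, $K_1,K_2,K_3$ depend only on $\mathcal G$ and $K$. By (7), $n\le2m$.

*Step 1: norms.* For a unit vector $\xi$, independence gives $\mathbb E\exp(m\|W_i\xi\|^2/K^2)\le2^m$. Apply Markov's inequality on a $\frac12$-net of the sphere with at most $5^n$ points. With $\omega=20K^2$, we get
$$\mathbb P(\|W_i\|^2>\omega)\le5^n2^me^{-5m}\le e^{-m}.$$

Identify $\mathbf z=(z_e)$ with the matrix $Z$ whose columns are the $z_e$. The quadratic form on the left of (15) is the square of the seminorm
$$\Phi(Z)=\Big(\sum_i\|W_iZ\Pi_i\|_F^2\Big)^{1/2}.$$
When all $\|W_i\|^2\le\omega$, we have $\Phi(Z)\le\sqrt{2\omega}\,\|Z\|_F$. Put $K_1=1+4p\sqrt{2\omega}$.

*Step 2: a fixed matrix.* Let $Z\mathbf 1=0$. Project $w_{is}$ onto the left singular vectors of $Z\Pi_i$ whose singular values exceed $\varepsilon$. The density bound and a Gaussian integral give
$$\mathbb E\exp\big(-\|w_{is}^TZ\Pi_i\|^2/\varepsilon^2\big)\le(K\sqrt\pi)^p/\operatorname{vol}_\varepsilon(Z\Pi_i).$$
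By independence, Markov's inequality, and Lemma 4,
$$\mathbb P(\Phi(Z)\le K_1\varepsilon)\le e^{K_1^2m}\,\mathbb Ee^{-m\Phi(Z)^2/\varepsilon^2}\le K_2^m\operatorname{vol}_\varepsilon(Z)^{-m/\rho}.\tag{16}$$

*Step 3: covering.* Let $\varepsilon=2^{-h}$, where the integer $h\ge1$ will be chosen last. For each $Z$ with $Z\mathbf 1=0$ and $\|Z\|=1$, fix a singular value decomposition $Z=\sum_{s=1}^p\chi_s\psi_s^T$. Here the $\psi_s$ form an orthonormal basis of $\mathcal H$, and $\|\chi_s\|=\sigma_s(Z)$.

Let $j_s\in\{0,\dots,h\}$ be least with $\sigma_s(Z)\le2^{j_s}\varepsilon$. Call $(j_1,\dots,j_p)$ the type of $Z$, and put $J=\sum_sj_s$. Then
$$J\ge h,\qquad\operatorname{vol}_\varepsilon(Z)\ge2^{J-p}.$$

Within one type, the possible $\chi_s$ are covered by $(3\cdot2^{j_s})^n$ balls of radius $\varepsilon$. The possible $\psi_s$ are covered by $(3/\varepsilon)^p$ such balls. The matrices of that type therefore split into at most $(3/\varepsilon)^{p^2}3^{pn}2^{Jn}$ sets of Frobenius diameter at most $4p\varepsilon$. Choose a representative of each nonempty set.

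Suppose all $\|W_i\|^2\le\omega$ and some such $Z$ has $\Phi(Z)\le\varepsilon$. Then its representative has $\Phi\le K_1\varepsilon$. Moreover, $n-m/\rho\le-m\delta/(1+\delta)$. By (16), this event has probability at most
$$\sum_{\text{types}}(3/\varepsilon)^{p^2}K_3^m\,2^{J(n-m/\rho)}\le(h+1)^p(3\cdot2^h)^{p^2}\big(K_3\,2^{-h\delta/(1+\delta)}\big)^m.$$
Choose $h$, depending only on $\mathcal G$, $K$, and $\delta$, so that $K_32^{-h\delta/(1+\delta)}\le e^{-1}$.

With probability at least $1-Ce^{-m}$, the norm bounds hold and every $Z$ with $Z\mathbf 1=0$ satisfies
$$\Phi(Z)^2\ge\varepsilon^2\|Z\|^2\ge\frac{\varepsilon^2}{2p}\operatorname{tr}(Z\Lambda Z^T).$$
The two outer expressions are unchanged by adding one vector to all columns of $Z$. Thus (15) holds with $\beta=\varepsilon^2/(2p)$, and Lemma 3 completes the proof. ∎

### G. Proof of Theorem 5

**Fact 2** ([17, Theorem 2.1], using $\sigma_*\le v$). *Let $X=F_0+\sum_lg_lF_l$, where the $F_l$ are symmetric $d\times d$ matrices, $d\ge2$, and the $g_l$ are independent standard Gaussians. Let $X_{\rm free}=F_0\otimes1+\sum_lF_l\otimes s_l$, where $(s_l)$ is a free semicircular family. Put $\sigma^2=\|\sum_{l\ge1}F_l^2\|$ and $v^2=\sup_{\|M\|_F\le1}\sum_{l\ge1}|\operatorname{tr}(F_lM)|^2$. For every $t\ge0$, with probability at least $1-e^{-t^2}$, each eigenvalue of $X$ is within $C_0(\sqrt{v\sigma}\,(\ln d)^{3/4}+vt)$ of the spectrum of $X_{\rm free}$, where $C_0$ is absolute.*

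With $C_i$ as in (14), let $Y=[C_1\otimes W_1;\dots;C_N\otimes W_N]$, acting on $\mathcal H\otimes\mathbb R^n$. Inequality (15) is equivalent to $Y^TY\succeq\beta I$.

Write $Y=\sum_lg_lY_l$, with one term for each entry of each $W_i$. By (14),
$$\sum_lY_l^TY_l=I,\qquad\sum_lY_lY_l^T=\frac nm\bigoplus_iC_iC_i^T\otimes I\preceq\frac{\hat\rho n}mI.$$
The $Y_l$ are mutually orthogonal in the Frobenius inner product, and $\|Y_l\|_F^2\le\max_i\|C_i\|_F^2/m\le\Delta/m$.

Use the standard Fock space realization $s_l=c_l+c_l^*$, in which $c_l^*c_{l'}$ is the identity for $l=l'$ and zero otherwise. Then $\sum_lY_l\otimes c_l$ is an isometry, while
$$\Big\|\sum_lY_l\otimes c_l^*\Big\|^2=\Big\|\sum_lY_lY_l^T\Big\|\le\frac{\hat\rho n}m.$$
By the triangle inequality, $Y_{\rm free}=\sum_lY_l\otimes s_l$ satisfies $Y_{\rm free}^*Y_{\rm free}\succeq\zeta^2I$.

Apply Fact 2 to
$$X=\begin{bmatrix}0&Y^T\\Y&-\zeta I\end{bmatrix}.$$
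Here $\sigma=1$, $v^2\le2\Delta/m$, and $d\le2N^2m$. Take $t^2=\ln(2mN)$. If the absolute constant $C$ in the theorem is large enough, the distance in Fact 2 is at most $\zeta/4$.

For $\lambda>-\zeta$, taking a Schur complement shows that $X-\lambda I$ is invertible if and only if $Y^TY-\lambda(\lambda+\zeta)I$ is invertible. The same holds for the free model. Hence $X_{\rm free}$ has no spectrum in $(-\zeta,\zeta/2]$.

The number $\lambda_0\ge0$ defined by $\lambda_0(\lambda_0+\zeta)=\lambda_{\min}(Y^TY)$ is an eigenvalue of $X$. On the event of Fact 2, it must satisfy $\lambda_0\ge\zeta/4$. Thus (15) holds with $\beta=\zeta^2/4$.

Finally, the standard Gaussian norm bound gives $\|W_i\|\le1+\sqrt{n/m}+\frac12\le3$ with probability at least $1-e^{-m/8}$. The total failure probability is at most $1/(2mN)+Ne^{-m/8}\le1/(mN)$. Lemma 3 with $\omega=9$ gives the result. ∎
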